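# Attainable Leverage Scores in Autoregressive Models on Strips and Images, with Application to Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Leverage scores of autoregressive designs serve both as sampling weights and as anomaly scores. For an unstructured design of rank $d$, they can be any numbers in $[0,1]$ that sum to $d$. We ask which score maps remain possible when the rows are the overlapping windows of one image. We show that max pooling over a set $H$ raises the total leverage to at most $|L+H|$, where $L$ is the support of the model. For a $k\times c$ window sliding along a strip of width $c$, that is, for vector autoregression, the two-point case of this inequality is asymptotically the only new constraint. Every sequence in $[0,1]$ with sum $d=ck$ that satisfies it lies within $\ell^1$ distance $O(dk^{-1/50})$ of a leverage map, uniformly in the length and width of the strip. For square windows in the plane, away from the boundary, we determine up to a factor of nine which maps a leverage map can dominate. In the same setting, we give an asymptotically sharp bound on the total leverage of separated pixels and classify the sets of leverage one. No stochastic model or condition number bound is assumed. A complete description in the plane remains open.

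**Keywords:** Hat matrix; Masking; Schur–Horn theorem; Total variation; Vector autoregression

## 1 Introduction

In a two-dimensional (2D) autoregressive (AR) model, each row of the design matrix is a window cut from an image. The leverage scores of the rows therefore form a second image, which we call the leverage map. Huang et al. (2025) use this map to subsample the least squares problem. After min pooling, they also use it to locate anomalies.

Much of the work on leverage concerns its computation and use. Drineas et al. (2012) and Ma et al. (2015) treat general regression, Eshragh et al. (2022) treat AR models, and Xie et al. (2023) treat vector autoregressive (VAR) models. Hau and Tong (1989) proposed the AR hat matrix as an outlier diagnostic. In all these works, the data are given and the scores are sought.

The inverse question is classical for unstructured designs. By the Schur–Horn theorem (Horn, 1954), every vector with entries in $[0,1]$ and integer sum $d$ is the diagonal of an orthogonal projection of rank $d$. Thus leverage can form any pattern at all. The closest restrictions we know concern spaces that are exactly invariant under shifts, such as spans of exponentials. There, leverage is at most a constant times the dimension divided by the distance to the boundary (Borwein and Erdélyi, 2006; see also Erdélyi et al., 2020). Such pointwise bounds fail for AR designs, since a single spike produces leverage one wherever it is placed.

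In this paper, we ask: *which maps are leverage maps?* To our knowledge, the question has not been considered even for scalar time series. Its answer describes what a leverage-based detector can display, whatever its input.

Our main result is an asymptotic Schur–Horn theorem for strips, which include all AR and VAR designs. With $c$ channels and a full-rank design, the total variation of the scores is at most $2c$ plus the two end values, regardless of the order. Conversely, as the order grows, every sequence allowed by this inequality and by Horn's conditions is attained with vanishing relative error. The proof cuts the target into intervals, gives the intervals separate frequency bands, and builds a linear system whose stored energy follows the target.

For $k\times k$ windows in the plane, we obtain three results that hold away from the boundary. First, the maxima of a leverage map over window-sized tiles sum to less than nine. This constant is optimal, and every nonnegative choice of tile values with sum one is attained. Second, pixels at mutual distance at least $h$ share a total leverage of at most $(1+(k-1)/h)^2$, compared with $k^2$ for an unstructured design. Third, the sets of leverage one are exactly the rectilinearly convex sets that fit in one window.

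Section 2 fixes notation. Section 3 gives the pooling inequality and the synthesis algorithm, and Section 4 states the theorems. Section 5 draws consequences for anomaly detection, and Section 6 lists open questions. The proofs appear in the Appendix.

## 2 Preliminaries

Write $[n]=\{0,\dots,n-1\}$, and take sums and differences of sets elementwise. The Euclidean, $\ell^1$ and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$. All constants implied by $O(\cdot)$ are absolute.

### 2.1 Two-dimensional autoregressive model

**Definition 1 (AR Design).** *Let $\Omega\subset\mathbb Z^2$ be a rectangle of positions and $L\subset\mathbb Z^2$ a support with $d=|L|$. The design of an image $Y:\Omega+L\to\mathbb R$ is*
$$\mathbf X=\big(Y(x+w)\big)_{x\in\Omega,\;w\in L}.$$

We use two special cases.

- A *strip* has $\Omega=[n]\times\{0\}$ and $L=[k]\times[c]$, so $d=ck$. Row $t$ of the design is $(Y_t,\dots,Y_{t+k-1})$, where $Y_t=Y(t,\cdot)\in\mathbb R^c$. This is the VAR($k$) design with $c$ channels.
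- The *square window* is $W=[k]^2$.

The order $(p,p)$ model of Huang et al. (2025) uses a translate of $W$ with its center removed, where $k=2p+1$. Results stated for $L\subseteq W$ apply to it directly.

### 2.2 Leverage score

Let $\mathbf P$ be the orthogonal projection onto the column space of $\mathbf X$. The leverage map is
$$l(x)=\mathbf P_{xx}=\max\{v(x)^2: v\in\operatorname{col}(\mathbf X),\ \|v\|\le1\}.\tag{1}$$
Its values lie in $[0,1]$ and sum to the rank of $\mathbf X$. Deleting one column, such as the center of a window, changes $l$ by at most one in $\ell^1$.

## 3 Main algorithm

We first find a constraint that every leverage map obeys. We then construct a strip from any target that obeys it.

### 3.1 Exact constraints on leverage scores

For a finite nonempty set $H\subset\mathbb Z^2$, let $\Omega_H=\{y:y+H\subseteq\Omega\}$.

**Proposition 1 (Pooling Inequality).** *For every image, every support $L$ and every $H$,*
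$$\sum_{y\in\Omega_H}\max_{a\in H}l(y+a)\le|L+H|.\tag{2}$$

The proof compares the model with a larger one that contains its shifts. It is related to the shifting argument of Borwein and Erdélyi (2006) and to the low displacement rank of Toeplitz matrices (Kailath et al., 1979).

For a strip and $H=\{(0,0),(1,0)\}$, the right side of (2) is $d+c$. Since $2\max(a,b)=a+b+|a-b|$, the leverage map of a full-rank strip has the following property.

**Definition 2 (Admissible Sequence).** *A sequence $f\in[0,1]^n$ is admissible if $\sum_tf(t)=d=ck$ and*
$$\sum_{t=1}^{n-1}|f(t)-f(t-1)|\le 2c+f(0)+f(n-1).\tag{3}$$

### 3.2 Approximate synthesis of leverage scores

It is easier to build a column space than a series. Call a subspace $V\subseteq\mathbb R^n$ *$c$-driven* if there is a subspace $G\subseteq\mathbb R^{n-1}$ of dimension at most $c$ such that
$$\{(v(1),\dots,v(n-1)):v\in V\}\subseteq\{(v(0),\dots,v(n-2)):v\in V\}+G.$$
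The next statement follows from the canonical form for controllable systems (Brunovský, 1970). We include a direct proof.

**Proposition 2 (Realization).** *Let $V$ be $c$-driven with $\dim V\le ck\le n$, and let $\eta>0$. Then some strip has a full-rank design with $\|(\mathbf I-\mathbf P)v\|\le\eta\|v\|$ for all $v\in V$.*

The idea of the construction is as follows. The Fourier modes on a time interval that lie in a fraction $p$ of the spectrum contribute leverage about $p$ on that interval. A single input can switch these modes on and off, and inputs in disjoint frequency bands can share a channel. Intervals that touch an end of the strip need no input, because decaying exponentials can replace their modes.

**Algorithm 1** Synthesis of a strip with prescribed leverage scores

**Input:** An admissible $f$, with $k$ larger than an absolute constant. Put
$$Q=\lfloor k^{1/25}\rfloor,\qquad \Delta=\lfloor k/Q\rfloor,\qquad M=Q^2\Delta,\qquad\delta=Q^{-7}.$$

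*Step 1.* Choose a residue class $t_0+M\mathbb Z$ on which $f$ has the smallest sum. Set $f$ to zero there and multiply by $1-2/Q$. Call the result $f_1$, and put $f_1(-1)=0$.

*Step 2.* Let $U(t)=\sum_{s=0}^t(f_1(s)-f_1(s-1))_+$ and $D=U-f_1$. For $0\le v<U(n-1)$, form the interval
$$I(v)=\{t\in[n]:D(t)\le v<U(t)\}.$$
Put $v_0=U(0)$ and $v_1=D(n-1)$. The *type* of $v$ is left if $v<v_0$, inner if $v_0\le v<v_1$, and right otherwise. Its *cell* is $\lfloor Q(v-v_0)\rfloor$. An inner $v$ has *channel* $\lfloor v-v_0\rfloor$.

*Step 3.* Write the intervals as $[\sigma,\sigma+\tau)$. For inner intervals, round both endpoints inward to $t_0+\Delta\mathbb Z$. For left and right intervals, keep the endpoint $0$ or $n$, respectively, and round the length down to a multiple of $\Delta$. Discard empty intervals.

*Step 4.* Group the remaining $v$ into *classes* by cell, type, length, and starting point modulo $M$. For a class $b$, let $p_b$ be its Lebesgue measure, $\tau_b$ its length, and $\nu_b$ the probability distribution of its starting points.

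*Step 5.* Give the classes of cell $q$ disjoint open intervals $J_b$ of lengths $\pi p_b$ inside $(\pi/Q)(q',q'+1)$, where $q'=q\bmod Q$. Define the *band* $E_b=J_b\cup(-J_b)$ and the grid $\Theta_b=E_b\cap(2\pi/\tau_b)\mathbb Z$. Let $\Theta_b^\circ$ consist of the grid points at distance at least $\delta$ from the complement of $E_b$.

*Step 6.* Put $u_b(t)=\sqrt{\nu_b(t)}-\sqrt{\nu_b(t-\tau_b)}$, and write $\hat u(\xi)=\sum_tu(t)e^{-\mathrm i\xi t}$. For channel $j$, set $\hat u^{(j)}=\sum_b1_{E_b}\hat u_b$, summing over its inner classes. For these classes and $\theta\in\Theta_b^\circ$, define $\psi_{b,\theta}$ by
$$\hat\psi_{b,\theta}(\xi)=\frac{\hat u^{(j)}(\xi)}{\sqrt{\tau_b}\,(1-e^{\mathrm i(\theta-\xi)})}.\tag{4}$$

*Step 7.* For each left class and $\theta\in\Theta_b$, take the sequence $Q^{-t/\tau_b}e^{\mathrm i\theta t}$. For each right class, do the same with $n-1-t$ in place of $t$.

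*Step 8.* Restrict the sequences $\psi_{b,\theta}$ and those of Step 7 to $[n]$. Let $V$ be the span of their real and imaginary parts. Apply Proposition 2 with $\eta=1/Q$.

**Output:** The resulting strip.

## 4 Theoretical results

Our main theorem shows that admissibility characterizes the leverage maps of strips at large orders.

**Theorem 1 (Leverage Maps of Strips).** *Let $c,k\ge1$ and $n\ge d=ck$. The leverage map of every strip with a full-rank design is admissible. Conversely, for every admissible $f$, some strip has a full-rank design whose leverage map satisfies*
$$\|l-f\|_1\le C\,d\,k^{-1/50},$$
*where $C$ is an absolute constant.*

The sampling distributions $l/d$ and $f/d$ are therefore close in total variation distance, however long or wide the strip is. We have not optimized the exponent.

Some error is unavoidable. For $c=1$ and $k=2$, the sequence $(0,1,\frac12,\frac12,0)$ is admissible. Its zeros force the three middle rows of the design to be $(0,a)$, $(a,b)$ and $(b,0)$. The last of these has positive leverage, so $b\ne0$. The last two then span $\mathbb R^2$, and the first cannot have leverage one.

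We next turn to the plane. A *tile* is a set $a+W$ with $a\in k\mathbb Z^2$. It is *interior* if it and its eight neighbors lie in $\Omega$.

**Theorem 2 (Envelopes in the Plane).** *Let $\Omega$ be a union of tiles.*

*(a) For every image and every $L\subseteq W$,*
$$\sum_{T\text{ interior}}\ \max_{x\in T}l(x)\le(3-2/k)^2<9.$$

*(b) For $L=W$, there are images for which this sum tends to $9$ as $k\to\infty$.*

*(c) For $L=W$ and any probability vector $(p_T)$ on the tiles of $\Omega$, some image has $l=p_T$ throughout each tile $T$.*

Thus, for the square window, a nonnegative map supported on interior tiles lies below some leverage map if its tile maxima sum to at most one, and only if they sum to less than nine.

**Theorem 3 (Separated Pixels).** *Let $L\subseteq W$ and let $h\ge1$ be an integer. Suppose that $x_1,\dots,x_m$ have mutual $\ell^\infty$ distance at least $h$ and that $x_i+[h]^2-[h]^2\subseteq\Omega$ for all $i$. Then, for every image,*
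$$\sum_{i=1}^m l(x_i)\le\Big(1+\frac{k-1}{h}\Big)^2.$$
*If $L=W$ and $h=Rk$ for a fixed integer $R\ge1$, there are examples in which the sum tends to $(1+1/R)^2$ as $k\to\infty$.*

The examples that show sharpness in Theorems 2 and 3 come from Theorem 1.

Finally, call a position $x$ *deep* if $x+W-W\subseteq\Omega$. Call $S\subset\mathbb Z^2$ *rectilinearly convex* if it contains every $y\in\mathbb Z^2$ whose four closed axis-parallel quadrants all meet $S$.

**Theorem 4 (Pixels of Leverage One).** *Let $L=W$, and let $S$ be a nonempty set of deep positions. Then $S$ is the set of all deep positions of leverage one in some image if and only if $S$ is rectilinearly convex and lies in a translate of $W$. The design can be chosen to have full rank.*

## 5 Anomaly detection examples

### 5.1 Masking and detected regions

Min pooling over a neighborhood that contains the pixel itself cannot increase its score. Theorem 3 therefore also bounds such pooled scores before standardization. For the order $(1,1)$ model used by Huang et al. (2025), positions at least 20 pixels from each other and from the boundary of $\Omega$ have total score at most $1.21$. Among $m$ such anomalies, one scores at most $1.21/m$, however bright they are and however different their textures. An unstructured design with the same eight columns could give eight of them score one.

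Detected regions also have short boundaries on average. For a full-rank design with $L=W$, apply (2) to a horizontal and to a vertical pair of points. This gives
$$\int_0^1\operatorname{Per}\{l>s\}\,ds=\sum_{\{x,x'\}\text{ adjacent}}|l(x)-l(x')|\le4\sqrt d+\beta.$$
Here $\operatorname{Per}$ counts the adjacent pairs in $\Omega$ that a set separates, and $\beta$ adds up the leverage on each of the four sides of $\Omega$. An unstructured design can reach $4d$ with $\beta=0$.

### 5.2 Isolated detections

Theorem 4 forbids a dotted horizontal line of deep pixels with leverage one. A dotted diagonal is allowed, and it can have nearly perfect contrast.

**Proposition 3 (Staircase Patterns).** *Let $\Omega=[3k]^2$, $L=W$ and $\zeta=(2k-1,2k-1)$. Partition $W$ into sets $\Lambda,S,\Lambda'$, where $\Lambda$ is closed downward and $\Lambda'$ is closed upward in the coordinatewise order on $W$. Then the indicator of*
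$$\Lambda\ \cup\ (\zeta-S)\ \cup\ \big((2k,2k)+\Lambda'\big)$$
*is a limit of leverage maps.*

Taking $S$ to be every second point of the antidiagonal gives $\lceil k/2\rceil$ isolated peaks in the central tile, with heights tending to one on a background tending to zero. By (3), a scalar series with a full-rank design can have only one such peak away from its ends.

## 6 Discussion

Overlapping windows impose geometry on leverage scores. On strips, a single variation inequality describes that geometry completely in the limit of large order. In the plane, we have described the envelopes up to a constant and the sets of leverage one exactly, both away from the boundary.

We have not characterized all planar leverage maps. In particular, we do not know whether the inequalities (2), taken over all $H$, are asymptotically sufficient. The optimal rate in Theorem 1 is also open. Lastly, our constructions may be badly conditioned, and it would be useful to know which maps survive a bound on the condition number.

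## Appendix

### A.1 Proof of Proposition 1

Let $\mathbf X'$ be the design of the same image with positions $\Omega_H$ and support $L+H$, and let $l'$ be its leverage map. This design is defined because $\Omega_H+H+L\subseteq\Omega+L$.

Let $v\in\operatorname{col}(\mathbf X)$ and $a\in H$. The vector $(v(y+a))_{y\in\Omega_H}$ lies in $\operatorname{col}(\mathbf X')$ and has norm at most $\|v\|$. By (1), $l(y+a)\le l'(y)$. Maximize over $a$, sum over $y$, and use $\sum_y l'(y)\le|L+H|$. ∎

### A.2 Proof of Proposition 2

Let the columns of $\mathbf Z\in\mathbb R^{n\times d}$ span $V$. Since $V$ is $c$-driven, the rows of $\mathbf Z$, written as column vectors, satisfy
$$z_{t+1}=Az_t+B\omega_t\qquad(0\le t<n-1)$$
for some $A\in\mathbb R^{d\times d}$, $B\in\mathbb R^{d\times c}$ and $\omega_t\in\mathbb R^c$. Regard $\mathbf Z$ as a polynomial function of $(A,B,z_0,\omega)$, and put $K=[B,AB,\dots,A^{k-1}B]$.

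The polynomial $\det K\cdot\det(\mathbf Z^T\mathbf Z)$ is not identically zero. Indeed, take the shift register $z_t=(Y_t,\dots,Y_{t+k-1})$ with input $\omega_t=Y_{t+k}$, where channel $j\in[c]$ is a unit spike at time $jk+k-1$. Then both $K$ and the first $d$ rows of $\mathbf Z$ are permutation matrices. Hence an arbitrarily small perturbation of the parameters makes $K$ invertible and gives $\mathbf Z$ rank $d$. If the perturbation is small enough, every unit vector of $V$ is within $\eta$ of the new column space.

Let $F$ consist of the last $c$ rows of $K^{-1}$. Then $FA^iB=0$ for $i<k-1$, and $FA^{k-1}B=\mathbf I$. Continue the perturbed trajectory with zero input, and define $Y_t=Fz_t$. For $0\le i<k$ we have $Y_{t+i}=FA^iz_t$, so $\mathbf X=\mathbf ZN^T$, where $N$ stacks $F,FA,\dots,FA^{k-1}$.

The matrix $NK$ has identity blocks on its antidiagonal and zero blocks above it. Thus $N$ is invertible and $\operatorname{col}(\mathbf X)=\operatorname{col}(\mathbf Z)$. ∎

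### A.3 Proof of Theorem 1

Necessity was shown in Section 3.1. For bounded $k$, any full-rank strip proves the converse, since $\|l-f\|_1\le2d$. We may therefore assume that $Q$ is large. We use
$$\Delta\ge Q^{24},\qquad Qk/2\le M\le Qk,\qquad cQ^{24}\le d/Q.$$

**Intervals.** Define
$$\alpha(f)=\tfrac12\Big(\sum_{t=1}^{n-1}|f(t)-f(t-1)|-f(0)-f(n-1)\Big)=\sum_{t=1}^{n-1}(f(t)-f(t-1))_+-f(n-1).$$
Condition (3) says that $\alpha(f)\le c$. The function $\alpha$ is positively homogeneous and 1-Lipschitz in $\ell^1$. The residue class in Step 1 has mass at most $d/M\le2c/Q$. Hence
$$\alpha(f_1)\le c,\qquad f_1\le\min(f,1-2/Q),\qquad (1-3/Q)d\le\sum_t f_1(t)\le(1-2/Q)d.$$

Both $U$ and $D$ are nondecreasing, so each $I(v)$ is an interval, and $\int1_{I(v)}\,dv=f_1$. Left intervals contain $0$, and right intervals contain $n-1$. Every interval avoids $t_0+M\mathbb Z$ and so has length below $M$.

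We have $v_1-v_0=\alpha(f_1)\le c$. There are thus at most $c$ channels, and $U(n-1)\le c+2$. Step 3 removes mass at most $2\Delta(c+2)\le6d/Q$, which gives
$$(1-9/Q)d\le\sum_bp_b\tau_b\le(1-2/Q)d.\tag{5}$$

Each cell contains at most $3Q^4$ classes, and there are $O(cQ)$ cells. Two distinct classes satisfy one of the following.

- **(i)** Their cells differ by less than $Q$. Their bands are then disjoint. This case includes any two inner classes of the same channel.
- **(ii)** Their cells differ by at least $Q$. Members $v,v'$ of the two classes then satisfy $|v-v'|>1-1/Q>\max f_1$. They cannot both lie in $[D(t),U(t))$, so their time intervals are disjoint.

**Target vectors.** For every class $b$ and every $\theta\in\Theta_b^\circ$, set
$$\phi_{b,\theta}(t)=\tau_b^{-1/2}\sum_\sigma\sqrt{\nu_b(\sigma)}\,e^{\mathrm i\theta(t-\sigma)}1_{[\sigma,\sigma+\tau_b)}(t).$$
Distinct intervals of one class are disjoint, because their starting points are congruent modulo $M$. The vectors of one class are therefore orthonormal. Collect them as the columns of $\Phi_b$, and let $\Phi$ consist of all $m=\sum_b|\Theta_b^\circ|$ columns.

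Counting grid points and using $\delta\tau_b\ge\pi$, we get
$$p_b\tau_b-\delta\tau_b-2\le|\Theta_b^\circ|\le p_b\tau_b,\qquad|\Theta_b|\le p_b\tau_b+2.\tag{6}$$
Let $g$ be the diagonal of $\Phi\Phi^*$. By (6),
$$g\le\sum_bp_b\sum_\sigma\nu_b(\sigma)1_{[\sigma,\sigma+\tau_b)}\le f_1\le f.$$
There are $O(cQ^5)$ classes, and $\delta M\le kQ^{-6}$. Thus (5) and (6) give
$$\|f-g\|_1=d-m=O(d/Q).\tag{7}$$

**Near orthogonality.** Regard the target vectors as elements of $\ell^2(\mathbb Z)$. Since $e^{\mathrm i\theta\tau_b}=1$, we have $\phi_{b,\theta}(t)-e^{\mathrm i\theta}\phi_{b,\theta}(t-1)=\tau_b^{-1/2}u_b(t)$. Therefore
$$\hat\phi_{b,\theta}(\xi)=\frac{\hat u_b(\xi)}{\sqrt{\tau_b}\,(1-e^{\mathrm i(\theta-\xi)})},\qquad\|u_b\|\le2.\tag{8}$$
For $\xi$ outside $E_b$ on the circle, $|1-e^{\mathrm i(\theta-\xi)}|\ge\delta/2$. Let $\Pi_b$ be the Fourier projection onto $E_b$. Each column of $(\mathbf I-\Pi_b)\Phi_b$ has squared norm at most $16/(\delta^2\tau_b)$, so $\|(\mathbf I-\Pi_b)\Phi_b\|_F\le4/\delta$. In case (i), it follows that
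$$\|\Phi_b^*\Phi_{b'}\|_F\le\|(\mathbf I-\Pi_b)\Phi_b\|_F+\|\Pi_b\Phi_{b'}\|_F\le8/\delta.$$
In case (ii), the product is zero. There are $O(cQ^{10})$ pairs in case (i), so
$$\|\Phi^*\Phi-\mathbf I\|_F^2=O(cQ^{24})=O(d/Q).\tag{9}$$

**Inner classes.** The input $u^{(j)}$ is real because the bands are symmetric. By (i), $\|u^{(j)}\|^2=O(Q^5)$, and the functions (4) and (8) agree on $E_b$. Hence $\psi_{b,\theta}\in\ell^2(\mathbb Z)$ and
$$\|\psi_{b,\theta}-\phi_{b,\theta}\|^2\le\frac{4\|u^{(j)}-u_b\|^2}{\delta^2\tau_b}=O(Q^{19}/\tau_b).\tag{10}$$
Equation (4) also gives
$$\psi_{b,\theta}(t+1)=e^{\mathrm i\theta}\psi_{b,\theta}(t)+\tau_b^{-1/2}u^{(j)}(t+1).\tag{11}$$

**Boundary classes.** Let $b$ be a left class and $\theta\in\Theta_b^\circ$. Write $\tau=\tau_b$ and $r=Q^{-1/\tau}$. On $[\tau]$, the discrete Fourier expansion is
$$r^{-t}e^{\mathrm i\theta t}=\sum_{\theta'}\gamma_{\theta'}e^{\mathrm i\theta't},\qquad\gamma_{\theta'}=\frac{Q-1}{\tau\,(r^{-1}e^{\mathrm i(\theta-\theta')}-1)}.$$
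Since $|r^{-1}e^{\mathrm is}-1|\ge|e^{\mathrm is}-1|$, we have $|\gamma_{\theta'}|\le2Q/(\delta\tau)$ for $\theta'\notin\Theta_b$. For $t\ge0$, define
$$\psi_{b,\theta}(t)=\tau^{-1/2}r^t\sum_{\theta'\in\Theta_b}\gamma_{\theta'}e^{\mathrm i\theta't}.$$
This is a combination of the sequences in Step 7. By Parseval's identity and $r^t\le1$, its squared distance from $\phi_{b,\theta}$ on $[\tau]$ is at most $4Q^{16}/\tau\le1$. Moreover, $\psi_{b,\theta}(t+\tau)=\psi_{b,\theta}(t)/Q$. Thus
$$\|\psi_{b,\theta}-\phi_{b,\theta}\|^2\le4Q^{16}/\tau+8/Q^2.\tag{12}$$
Time reversal turns a target vector of a right class into a unimodular multiple of a left one with frequency $-\theta$. The same bound therefore holds for right classes.

**Conclusion.** The sequences in Step 7 satisfy first-order recursions without input. Together with (11), this shows that $V$ is $c$-driven. Its generators come in conjugate pairs, so (5) and (6) give
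$$\dim V\le\sum_b(p_b\tau_b+2)\le(1-2/Q)d+O(cQ^5)\le d.$$
Step 8 is therefore valid.

Restricting to $[n]$ can only reduce the errors (10) and (12). Each target vector $\phi$ and its approximation $\psi$ satisfy
$$\|(\mathbf I-\mathbf P)\phi\|\le\|\phi-\psi\|+\|\psi\|/Q\le2\|\phi-\psi\|+1/Q.$$
There are $O(cQ^5)$ classes, at most $\tau_b$ vectors in class $b$, and at most $d$ vectors in all. Summing squares gives $\|(\mathbf I-\mathbf P)\Phi\|_F^2=O(d/Q)$.

Because $\mathbf P$ has rank $d$ and $\Phi$ has unit columns,
$$\|\mathbf P-\Phi\Phi^*\|_F^2=d-m+2\|(\mathbf I-\mathbf P)\Phi\|_F^2+\|\Phi^*\Phi-\mathbf I\|_F^2,$$
which is $O(d/Q)$ by (7) and (9). The matrix $\mathbf P-\Phi\Phi^*$ has rank at most $2d$, and the $\ell^1$ norm of its diagonal is at most its nuclear norm. Hence
$$\|l-g\|_1\le\sqrt{2d}\,\|\mathbf P-\Phi\Phi^*\|_F=O(d/\sqrt Q).$$
Combining this with (7) completes the proof. ∎

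### A.4 Proofs of Theorems 2 and 3

**Upper bounds.** For Theorem 2(a), take $H=[2k-1]^2$. If $T=a+W$ is interior, every $y\in a-W$ satisfies $T\subseteq y+H\subseteq\Omega$. The sets $a-W$ are disjoint, so (2) gives $k^2\sum_T\max_Tl\le(3k-2)^2$.

For Theorem 3, take $H=[h]^2$. The sets $x_i-H$ are disjoint subsets of $\Omega_H$, and the pooled value is at least $l(x_i)$ on the $i$th set. Hence $h^2\sum_il(x_i)\le(k+h-1)^2$.

**Theorem 2(c).** For each tile $T=a+W$ of $\Omega$, put $\sqrt{p_T}$ at the pixel $a+(k-1,k-1)$. Set all other pixels to zero. Each row indexed by $T$ contains $\sqrt{p_T}$ in one place and zeros elsewhere, and each column receives this entry once from each tile. The columns are orthonormal, so $l=p_T$ on $T$.

**Sharpness.** Suppose that a scalar series $(Y_t)$ has leverage map $l_1$. The design of the image $(Y_sY_t)_{s,t}$ is a Kronecker product, so its leverage map is $l_1(s)l_1(t)$. Let $j=\lceil k^{0.99}\rceil$. Then $j=o(k)$, and the error in Theorem 1 with $c=1$ is $o(j)$.

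For Theorem 2(b), apply Theorem 1 with $n=5k$ and
$$f=\frac{k}{k+2j}\,1_{[2k-j,\,3k+j)}.$$
Each of the three middle blocks of length $k$ contains at least $j$ points where $f=1-o(1)$. The maximum of $l_1$ on each block is therefore $1-o(1)$. In the product image, all nine interior tile maxima tend to one.

For Theorem 3, take $n=4h$, $\rho=(k-j)/h$ and
$$f=(1-\rho)1_{[h,\,h+j)}+\rho1_{[h,\,2h+j)}.$$
This sequence has sum $k$ and total variation two, so it is admissible. Averaging over $t\in[h,h+j)$ gives a point with $l_1(t)+l_1(t+h)\ge1+1/R-o(1)$. Use the four positions $\{t,t+h\}^2$ in the product image. ∎

### A.5 Proof of Theorem 4

Write $(\beta\star Y)(z)=\sum_w\beta(w)Y(z+w)$. By (1), $l(x)=1$ exactly when some $\beta_x$ supported in $W$ satisfies $\beta_x\star Y=1_{\{x\}}$ on $\Omega$.

Suppose that this holds for two deep positions $x,x'$. For $z\in\Omega_W$, evaluate
$$\sum_{w,w'}\beta_x(w)\beta_{x'}(w')Y(z+w+w')$$
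in both orders. This gives $\beta_{x'}(x-z)=\beta_x(x'-z)$. Both sides vanish for $z\notin\Omega_W$, because $x-W$ and $x'-W$ lie in $\Omega_W$. Therefore the nonzero filter $\chi=\beta_x(\cdot-x)$ is the same for every deep $x$ of leverage one. For each such $x$,
$$\operatorname{supp}\chi\subseteq x+W,\qquad\chi\star Y=1_{\{0\}}\ \text{ on }\Omega-x.\tag{13}$$
Conversely, (13) implies $l(x)=1$.

**Necessity.** By (13), the sets $x+W$ with $x\in S$ have a common point. Thus $S$ lies in a translate of $W$.

Suppose that all four quadrants at $y$ meet $S$. Then $y$ lies in the bounding rectangle of $S$. It is therefore deep, and $\operatorname{supp}\chi\subseteq y+W$.

The sides of $\Omega$ have length at least $2k-1$. From any $z\in\Omega$, one can thus move up to $k-1$ steps in a suitable horizontal direction and a suitable vertical direction without leaving $\Omega$. Choose $x\in S$ in the corresponding quadrant at $y$. Then $z+x-y\in\Omega$. It follows that $\Omega-y\subseteq\Omega-S$, so (13) holds at $y$, and $y\in S$.

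**Sufficiency.** Choose $\zeta\in\bigcap_{x\in S}(x+W)$. Set $Y(\zeta+a)=1_{\{0\}}(a)$ for $a\in\Omega-S$, and give all other pixels a value $\eta>0$. Since $\zeta-W\subseteq\Omega$, the design has full rank for small $\eta$. Every $x\in S$ satisfies (13) with $\chi=1_{\{\zeta\}}$.

If a deep position $y$ has leverage one, it satisfies (13) with the same $\chi$. Since $\eta\ne0$, this forces $\Omega-y\subseteq\Omega-S$. Applying this inclusion to the four corners of $\Omega$ gives a point of $S$ in each quadrant at $y$. Hence $y\in S$. ∎

### A.6 Proof of Proposition 3

We use the standard degeneration of a grid of points to a monomial ideal (Hartshorne, 1966). For $\epsilon>0$, put $\xi_a=(a+1)\epsilon$, and consider the functions
$$x\mapsto\xi_a^{x_1}\xi_b^{x_2}\quad\text{for }(a,b)\in\Lambda,\qquad x\mapsto\xi_a^{-x_1}\xi_b^{-x_2}\quad\text{for }(k-1-a,k-1-b)\in\Lambda'.$$
For an integer $s\ge0$, the divided difference of $\xi^s$ at $\xi_0,\dots,\xi_a$ tends to $1_{\{s=a\}}$ as $\epsilon\to0$. Fix $m\ge k$. Since $\Lambda$ is closed downward, combinations of the first family converge on $[m]^2$ to the coordinate vectors of $\Lambda$. After rescaling and reflection, the same argument applies to the second family and gives the coordinate vectors of $(m-k,m-k)+\Lambda'$.

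Let $\mathbf E_\Omega$ and $\mathbf E_W$ have all these functions as columns, restricted to $\Omega$ and $W$. For small $\epsilon$, the matrix $\mathbf E_W$ has full column rank. As $\epsilon\to0$, $\ker\mathbf E_W^T$ tends to the coordinate subspace of $S$.

Let $Y_0$ be the sum of the functions. Its design is $\mathbf E_\Omega\mathbf E_W^T$, whose column space is $\operatorname{col}(\mathbf E_\Omega)$. Now put $Y=Y_0+\eta1_{\{\zeta\}}$ with $\eta>0$. The column space of its design contains $\beta(\zeta-\cdot)$ for every $\beta\in\ker\mathbf E_W^T$. As $\eta\to0$, it also comes arbitrarily close to every vector of $\operatorname{col}(\mathbf E_\Omega)$.

Let $\eta\to0$ and then $\epsilon\to0$. The leverage tends to one at the $d$ stated positions. Since the total is at most $d$, it tends to zero everywhere else. ∎

## References

Borwein, P. and Erdélyi, T. (2006), "Nikolskii-type inequalities for shift invariant function spaces," *Proceedings of the American Mathematical Society*, 134, 3243–3246.

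Brunovský, P. (1970), "A classification of linear controllable systems," *Kybernetika*, 6, 173–188.

Drineas, P., Magdon-Ismail, M., Mahoney, M. W., and Woodruff, D. P. (2012), "Fast approximation of matrix coherence and statistical leverage," *Journal of Machine Learning Research*, 13, 3475–3506.

Erdélyi, T., Musco, C., and Musco, C. (2020), "Fourier sparse leverage scores and approximate kernel learning," arXiv:2006.07340.

Eshragh, A., Roosta, F., Nazari, A., and Mahoney, M. W. (2022), "LSAR: Efficient leverage score sampling algorithm for the analysis of big time series data," *Journal of Machine Learning Research*, 23, 1–36.

Hartshorne, R. (1966), "Connectedness of the Hilbert scheme," *Publications Mathématiques de l'IHÉS*, 29, 5–48.

Hau, M. C. and Tong, H. (1989), "A practical method for outlier detection in autoregressive time series modelling," *Stochastic Hydrology and Hydraulics*, 3, 241–260.

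Horn, A. (1954), "Doubly stochastic matrices and the diagonal of a rotation matrix," *American Journal of Mathematics*, 76, 620–630.

Huang, J., Kang, X., Huang, Q., Li, M., Meng, C., and Zhang, J. (2025), "Efficient approximation of leverage scores in two-dimensional autoregressive models with application to image anomaly detection," *Journal of Computational and Graphical Statistics*, doi:10.1080/10618600.2025.2505732.

Kailath, T., Kung, S.-Y., and Morf, M. (1979), "Displacement ranks of matrices and linear equations," *Journal of Mathematical Analysis and Applications*, 68, 395–407.

Ma, P., Mahoney, M. W., and Yu, B. (2015), "A statistical perspective on algorithmic leveraging," *Journal of Machine Learning Research*, 16, 861–911.

Xie, R., Bai, S., and Ma, P. (2023), "Optimal sampling designs for multidimensional streaming time series with application to power grid sensor data," *The Annals of Applied Statistics*, 17, 3195–3215.
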